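\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\x}{\bm{x}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\z}{\bm{z}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\ins}{\mathsf{ins}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\pd}{p_{\del}}
\newcommand{\fb}{f_{\mathrm{b}}}
\newcommand{\Xspace}{\mathcal{X}}
\newcommand{\Yspace}{\mathcal{Y}}
\newcommand{\nbhd}{\mathcal{N}}

\title{RS-Del Revisited: A Short Proof of the Edit Distance\\
Robustness Certificate via a Subsequence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing a sequence classifier with random deletions makes it provably robust
to insertions, deletions and substitutions. This guarantee, due to Huang et
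al., says that $r$ edits lower the confidence in a class by at most $1-\pd^r$,
where $\pd$ is the deletion probability. Its proof matches the deletion
patterns of two inputs by a bijection and then optimizes over the number of
edits of each type. We give a proof with neither step. It uses one inequality,
which compares a sequence with a subsequence of itself. Applying the inequality
to a class at one input and to its complement at the other, and adding, gives
the certificate with the same radius and in the same generality. The finer
pairwise bound of Huang et al.\ follows by adding with unequal weights.
\end{abstract}

\section{Introduction}

Small changes to an input can alter the prediction of an accurate
classifier~\cite{szegedy}. A robustness certificate rules out such changes
within a stated neighborhood, and randomized smoothing~\cite{lecuyer,cohen}
supplies certificates without inspecting the underlying model. For sequences,
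a natural neighborhood is an edit distance ball. Its members differ in length
and alignment, so they cannot be compared position by position.

Huang et al.~\cite{rsdel} certified these neighborhoods with RS-Del, a
mechanism that deletes each element independently with probability $\pd$. Their
main result~\cite[Theorem~7]{rsdel} is that the smoothed confidence $p_y$ in
class $y$ satisfies
\begin{equation}\label{eqn:main}
  p_y(\xb) \geq p_y(\x) - 1 + \pd^r
\end{equation}
whenever $\xb$ is within $r$ edits of $\x$, together with the certified radius
that this implies. The derivation has four stages: a bijection between deletion
patterns supported on a longest common subsequence (LCS), a binomial summation
that bounds the unmatched patterns, a conversion from LCS distance to edit
counts, and a constrained minimization over those counts. Later extensions
continue to work with edit counts or LCS pairings
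\cite{certed,adaptdel,bostani}.

In this paper we obtain \eqref{eqn:main} by adding two inequalities. Let $\z$
consist of the elements that no edit touches. Starting from either input, the
mechanism deletes everything outside $\z$ with probability at least $\pd^r$,
and in that case it behaves as if its input had been $\z$. Therefore
\begin{equation}\label{eqn:two}
  p_y(\xb) \geq \pd^r\, p_y(\z)
  \qquad\text{and}\qquad
  1 - p_y(\x) \geq \pd^r\,\bigl(1 - p_y(\z)\bigr).
\end{equation}
In the sum, $p_y(\z)$ cancels and \eqref{eqn:main} remains. This is the entire
argument. The rest of the paper states it formally and shows that it also
yields the refinements in~\cite{rsdel}. No earlier result is used in our proofs.

\section{Preliminaries}

\paragraph{Sequence classification}
We keep the notation of~\cite{rsdel}. Inputs belong to $\Xspace=\Omega^\star$,
the finite (possibly empty) sequences over a finite alphabet $\Omega$, and
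$|\x|$ is the length of $\x$. The set of classes $\Yspace$ is finite, with
$|\Yspace|\geq2$.

\paragraph{Edit distance robustness}
An edit deletes ($\del$), inserts ($\ins$) or substitutes ($\sub$) one element.
Given allowed operations $O\subseteq\{\del,\ins,\sub\}$ and an integer
$r\geq0$, the neighborhood $\nbhd_r(\x)$ contains every $\xb$ that can be
turned into $\x$ by at most $r$ edits from $O$. Note that the edits run from
$\xb$ to $\x$. When all three operations are allowed, $\nbhd_r(\x)$ is the
\emph{Levenshtein ball} of radius $r$.

\section{Randomized deletion smoothing}

Fix $\pd\in(0,1)$. The random sequence $\phi(\x)$ is formed by deleting each
element of $\x$ independently with probability $\pd$ and keeping the survivors
in order. Given an arbitrary base classifier $\fb\colon\Xspace\to\Yspace$ and
real decision thresholds $(\eta_y)_{y\in\Yspace}$, the confidences and the
smoothed classifier are
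\begin{equation}\label{eqn:smoothed}
  p_y(\x)=\Pr[\fb(\phi(\x))=y],
  \qquad
  f(\x)\in\operatorname*{arg\,max}_{y\in\Yspace}\,\{p_y(\x)-\eta_y\}.
\end{equation}
We say that $y$ is \emph{certified} on a set of inputs if it attains this
maximum at every input in the set. This is the criterion
of~\cite[Eq.~(8)]{rsdel}, which resolves ties in favor of $y$. We will also
record when the maximizer is unique.

\section{Edit distance robustness certificate}\label{sec:certificate}

Fix an input $\x$ and any class $y$, and write $\mu_y=p_y(\x)$.
Section~\ref{sec:outline} reduces certification to a confidence bound,
Section~\ref{sec:subseq} states the subsequence inequality, and
Section~\ref{sec:nbhd} deduces the certificate. Section~\ref{sec:refine}
contains refinements that the main theorem does not need. Full proofs appear in
Appendix~\ref{app:proofs}.

\subsection{Derivation outline}\label{sec:outline}

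With $\delta=\eta_y-\min_{y'\neq y}\eta_{y'}$, the confidence threshold used
in~\cite{rsdel} is
\[
  \nu_y=\begin{cases}
    (1+\delta)/2, & |\Yspace|=2,\\
    1/2+\delta,   & |\Yspace|>2 \text{ and } \delta\geq0,\\
    1+\delta,     & |\Yspace|>2 \text{ and } \delta<0.
  \end{cases}
\]
The following routine fact corresponds to Proposition~3 there.

\begin{proposition}\label{prop:threshold}
If $p_y(\xb)\geq\nu_y$, then $y$ attains the maximum in \eqref{eqn:smoothed}
at $\xb$. If $p_y(\xb)>\nu_y$, no other class does.
\end{proposition}

It is therefore enough to bound $p_y$ from below on $\nbhd_r(\x)$. To express
the resulting radii, let $R(t)=\lfloor\log t/\log\pd\rfloor$ for $t>0$ and
$R(t)=\infty$ for $t\leq0$. For an integer $r$, the condition $r\leq R(t)$ is
equivalent to $\pd^r\geq t$.

\subsection{Passing to a subsequence}\label{sec:subseq}

We need only one property of the mechanism.

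\begin{lemma}[Subsequence inequality]\label{lem:subseq}
If $\z$ is obtained from $\bm{w}\in\Xspace$ by removing at most $k$ elements,
then
\[
  \Pr[\phi(\bm{w})\in A]\geq\pd^k\,\Pr[\phi(\z)\in A]
  \qquad\text{for every } A\subseteq\Xspace.
\]
\end{lemma}

Since $k$ need only be an upper bound, we may use $k=r$ for both inputs,
whatever mix of edits relates them. This is why no optimization over edit
counts arises.

\subsection{Covering the edit distance neighborhood}\label{sec:nbhd}

Two applications of the lemma give \eqref{eqn:two}, and hence the main theorem
of~\cite{rsdel}.

\begin{theorem}[Levenshtein distance certificate]\label{thm:main}
For every base classifier, every integer $r\geq0$ and every $\xb$ in the
Levenshtein ball $\nbhd_r(\x)$,
\[
  p_y(\xb)\geq\mu_y-1+\pd^r .
\]
Consequently $y$ is certified on $\nbhd_r(\x)$ for all
$r\leq r^\star=R(1+\nu_y-\mu_y)$. For such $r$, it is the unique maximizer
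throughout the ball unless $\pd^r=1+\nu_y-\mu_y$.
\end{theorem}

The radius is nondecreasing in $\mu_y$. If $\mu_y$ is replaced by a lower
confidence bound that is valid with probability $1-\alpha$, the resulting
certificate thus holds with at least that probability, as
in~\cite[Corollary~8]{rsdel}.

\subsection{Accounting for edit types}\label{sec:refine}

The two applications of Lemma~\ref{lem:subseq} may also use different exponents.

\begin{corollary}[Pairwise bound]\label{cor:pairwise}
Suppose the same sequence $\z$ can be obtained by removing at most $a$ elements
from $\x$ and by removing at most $b$ elements from $\xb$. Then
\begin{equation}\label{eqn:pairwise}
  \pd^{-b}\,p_y(\xb)+\pd^{-a}(1-\mu_y)\geq1,
\end{equation}
or equivalently $p_y(\xb)\geq\pd^{\,b-a}(\mu_y-1+\pd^{\,a})$. If $\xb$ is
turned into $\x$ by $n_\del$ deletions, $n_\ins$ insertions and $n_\sub$
substitutions, one may take $a=n_\sub+n_\ins$ and $b=n_\sub+n_\del$.
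\end{corollary}

The last choice gives the lower bound of~\cite[Corollary~6]{rsdel}. Taking $\z$
to be an LCS, with $a=|\x|-|\z|$ and $b=|\xb|-|\z|$,
gives~\cite[Theorem~5]{rsdel}. Radii for restricted adversaries follow as well.

\begin{corollary}\label{cor:ops}
Suppose $0<\nu_y\leq\mu_y$ and $\nu_y<1$. Then $y$ is certified on
$\nbhd_r(\x)$ for all $r$ up to the radius listed for $O$ in
Table~\ref{tbl:radii}. If $\mu_y+\nu_y\geq1$, the radius for
$O=\{\del,\ins\}$ equals $R(\nu_y/\mu_y)$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Allowed operations $O$ & Certified radius\\
\midrule
any set containing $\sub$ & $R(1+\nu_y-\mu_y)$\\
$\{\ins\}$ & $R\bigl((1-\mu_y)/(1-\nu_y)\bigr)$\\
$\{\del\}$ & $R(\nu_y/\mu_y)$\\
$\{\del,\ins\}$ & the smaller of the radii for $\{\ins\}$ and $\{\del\}$\\
\bottomrule
\end{tabular}
\caption{Certified radii by threat model. They agree
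with~\cite[Table~1]{rsdel}, except in the last row when $\mu_y+\nu_y<1$, where
the radius listed there can fail (see Section~\ref{sec:examples}).}
\label{tbl:radii}
\end{table}

\section{Case study: limits of the certificates}\label{sec:examples}

We use two binary classifiers to show where the statements above cannot be
strengthened.

\paragraph{Equality in the main bound}
Let $\x=\mathtt{a}^r\mathtt{c}^n$ and $\xb=\mathtt{b}^r\mathtt{c}^n$ for
distinct symbols $\mathtt{a},\mathtt{b},\mathtt{c}$. Let $\fb$ output $y$
exactly on sequences that contain $\mathtt{a}$ or equal $\mathtt{c}^j$ with
$0\leq j\leq m$. Writing $q=\Pr[\operatorname{Bin}(n,1-\pd)\leq m]$, we have
$\mu_y=1-\pd^r+\pd^r q$ and $p_y(\xb)=\pd^r q$, so \eqref{eqn:main} is an
equality. With $m=n$, $r=1$, $\pd=1/2$ and zero thresholds, we get $r^\star=1$
and $p_y(\xb)=1/2$. The tie permitted by Theorem~\ref{thm:main} can therefore
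occur.

\paragraph{Deletions and insertions with a low threshold}
For $O=\{\del,\ins\}$, the radius in~\cite[Table~1]{rsdel} is
$R(\nu_y/\mu_y)$ with no side condition. Take $\pd=1/2$, $\eta_y=1/5$ and
threshold $4/5$ for the other class, so that $\nu_y=1/5$. Let $|\x|=1$ and let
$\fb$ output $y$ exactly on nonempty sequences. Then $\mu_y=1/2$, $f(\x)=y$ and
$R(\nu_y/\mu_y)=1$. However, the empty sequence lies in $\nbhd_1(\x)$ and is
assigned to the other class. So the condition $\mu_y+\nu_y\geq1$ in
Corollary~\ref{cor:ops} cannot be omitted. It is automatic when
$\mu_y\geq\nu_y\geq1/2$, and it plays no role in the Levenshtein certificate.

\section{Related work}

The closest work is that of Huang et al.~\cite{rsdel}. The mechanism, the
certificate and the idea of using a common subsequence as a reference are
theirs. Lemma~\ref{lem:subseq} amounts to the deletion-only case of their
pairwise bound. What we add is that this case has an immediate direct proof,
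and that it implies the general case when applied to an event and to its
complement.

Several later papers build on their analysis. CERT-ED~\cite{certed} derives
multi-class radii from pairwise bounds indexed by the three edit counts.
AdaptDel~\cite{adaptdel} adapts the LCS bijection to input-dependent deletion
rates. Bostani et al.~\cite{bostani} describe the pairing of deletion outcomes
through an LCS as a coupling, and extend the certificate to soft voting on a
restricted region of an executable. The certificate has also been applied to
circuit discovery~\cite{anani} and proxy certification~\cite{zargarbashi}.

The idea of conditioning on the event that all altered elements are hidden
comes from randomized ablation. Levine and Feizi~\cite[Theorem~1]{levine} use
it for Hamming distance, and Scholten et al.~\cite[Propositions~1--2]{scholten}
obtain the constant $1-p^r$ for independent ablation with probability $p$.
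Those arguments rely on the two inputs sharing an index set. One could carry
them over to edit distance by building an alignment with gaps and coupling the
deletions along it. Our proof needs no joint distribution, since each use of
Lemma~\ref{lem:subseq} involves only one of the two inputs.

Two further ingredients are classical. Bounding the distance between
distributions by a common minorant is the principle behind Doeblin's condition
for Markov chains (see~\cite{lindvall}). Following elements through a series of
edits is the idea behind the traces of Wagner and Fischer~\cite{wagner}. We are
not aware of an earlier derivation of the RS-Del certificate in the form
\eqref{eqn:two}.

\section{Conclusion}

The RS-Del certificate is the sum of two instances of one subsequence
inequality. Proving it this way removes the bijection, the summation over
deletion patterns, the LCS distance and the minimization over edit counts,
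and leaves the certified radius unchanged.

\paragraph{Limitations}
Our contribution is a simpler proof, and it does not enlarge the Levenshtein
radius. Lemma~\ref{lem:subseq} uses the same deletion probability for a
sequence and its subsequences, so it does not cover the length-dependent rates
of~\cite{adaptdel}.

\appendix

\section{Proofs for Section~\ref{sec:certificate}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:threshold}}

For $y'\neq y$ we have $p_{y'}(\xb)\leq1-p_y(\xb)$ and
$\eta_y-\eta_{y'}\leq\delta$, so
\[
  \bigl(p_y(\xb)-\eta_y\bigr)-\bigl(p_{y'}(\xb)-\eta_{y'}\bigr)
  \geq 2p_y(\xb)-(1+\delta).
\]
If $\delta<-1$, the right side is positive. Otherwise $1+\delta\leq2\nu_y$ in
each case of the definition of $\nu_y$, so the right side is at least
$2(p_y(\xb)-\nu_y)$. \qed

\subsection{Proof of Lemma~\ref{lem:subseq}}

Fix at most $k$ positions of $\bm{w}$ whose removal leaves $\z$. The event $E$
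that $\phi$ deletes all of them has probability at least $\pd^k$. The other
positions spell $\z$, and their deletions are independent of $E$. Hence
\[
  \Pr[\phi(\bm{w})\in A]
  \geq\Pr[E]\,\Pr[\phi(\bm{w})\in A\mid E]
  =\Pr[E]\,\Pr[\phi(\z)\in A],
\]
which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Turn $\xb$ into $\x$ by at most $r$ edits. The elements of $\xb$ that are never
deleted or substituted keep their order, so they form a subsequence $\z$ of
both inputs. Every other element of $\xb$ is destroyed by a deletion or
substitution, and every other element of $\x$ is created by an insertion or
substitution. An edit destroys at most one element and creates at most one, so
$\z$ omits at most $r$ elements of each input.

Apply Lemma~\ref{lem:subseq} with $k=r$, first to $\xb$ and the set
$\fb^{-1}(y)$, then to $\x$ and the complement of that set:
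\[
  p_y(\xb)\geq\pd^r\,p_y(\z),
  \qquad
  1-\mu_y\geq\pd^r\,\bigl(1-p_y(\z)\bigr).
\]
Adding gives $p_y(\xb)\geq\mu_y-1+\pd^r$. If $r\leq r^\star$, then
$\pd^r\geq1+\nu_y-\mu_y$ and so $p_y(\xb)\geq\nu_y$, where the second
inequality is strict if the first is. Proposition~\ref{prop:threshold}
completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:pairwise}}

Lemma~\ref{lem:subseq} gives $\pd^{-b}p_y(\xb)\geq p_y(\z)$ and
$\pd^{-a}(1-\mu_y)\geq1-p_y(\z)$, whose sum is \eqref{eqn:pairwise}. By the
count in Appendix~\ref{app:main}, the subsequence of untouched elements omits
at most $n_\sub+n_\ins$ elements of $\x$ and at most $n_\sub+n_\del$ elements
of $\xb$. \qed

\subsection{Proof of Corollary~\ref{cor:ops}}

Every neighborhood lies in the Levenshtein ball of the same radius, so
Theorem~\ref{thm:main} gives the first row. For the other rows, let
$\xb\in\nbhd_r(\x)$. By Proposition~\ref{prop:threshold} it suffices to show
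$p_y(\xb)\geq\nu_y$.

For $O=\{\ins\}$, inequality \eqref{eqn:pairwise} holds with $(a,b)=(r,0)$.
Thus $p_y(\xb)\geq1-\pd^{-r}(1-\mu_y)$, which is at least $\nu_y$ when
$\pd^r\geq(1-\mu_y)/(1-\nu_y)$. For $O=\{\del\}$, it holds with $(a,b)=(0,r)$.
Thus $p_y(\xb)\geq\pd^r\mu_y$, which is at least $\nu_y$ when
$\pd^r\geq\nu_y/\mu_y$.

For $O=\{\del,\ins\}$, it holds with $(a,b)=(n_\ins,r-n_\ins)$. The left side
of \eqref{eqn:pairwise} is convex in $(a,b)$, so the inequality also holds at
$(r,0)$ or at $(0,r)$. One of the two preceding bounds therefore applies, and
the smaller radius is certified. Finally, if $\mu_y+\nu_y\geq1$, then
\[
  \nu_y(1-\nu_y)-\mu_y(1-\mu_y)=(\mu_y-\nu_y)(\mu_y+\nu_y-1)\geq0.
\]
Hence $\nu_y/\mu_y\geq(1-\mu_y)/(1-\nu_y)$, and since $R$ is nonincreasing,
the smaller radius is $R(\nu_y/\mu_y)$. \qed

\end{document}
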